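# A short convergence proof for the generalized Peaceman–Rachford splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Liu introduced a generalized Peaceman–Rachford splitting method for two-block separable convex programming. Their main theorem says that the iterates converge to a primal-dual solution, provided that one exists and the two constraint matrices have full column rank. The relaxation factors are positive with sum less than 2, and the proximal matrices are positive semidefinite, at least one of them being definite. We give a short, self-contained proof of this theorem. After the second block is delayed by one iteration, a single application of subgradient monotonicity shows that a sum of three squares is nonincreasing. That sum is a squared norm under the stated hypotheses, so convergence follows without separate cases.

**Keywords** Peaceman–Rachford splitting method · Generalized ADMM · Fejér monotonicity · Global convergence

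**Mathematics subject classification** 90C25 · 90C30

## 1 Introduction

We consider the separable convex program

$$
\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\},\tag{1}
$$

with convex functions $\theta_i:\mathbb R^{n_i}\to\mathbb R$, nonempty closed convex sets $\mathcal X_i\subseteq\mathbb R^{n_i}$, and data $A_i\in\mathbb R^{l\times n_i}$, $b\in\mathbb R^l$. We write $\mathcal W^*$ for its set of primal-dual solutions, described in Sect. 2, and put $\|v\|_S^2=v^\top Sv$ for a symmetric positive semidefinite matrix $S$.

Sun and Liu [1] combined the strictly contractive Peaceman–Rachford method [2] with the generalized alternating direction method of multipliers (ADMM) [3]. Their generalized Peaceman–Rachford splitting method (GPRSM) reads

$$
\left\{
\begin{aligned}
x_1^{k+1}&=\operatorname*{argmin}_{x_1\in\mathcal X_1}\Big\{\theta_1(x_1)-(\lambda^k)^\top A_1x_1+\tfrac\beta2\|A_1x_1+A_2x_2^k-b\|^2+\tfrac12\|x_1-x_1^k\|_{G_1}^2\Big\},\\
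\lambda^{k+\frac12}&=\lambda^k-r\beta(A_1x_1^{k+1}+A_2x_2^k-b),\\
x_2^{k+1}&=\operatorname*{argmin}_{x_2\in\mathcal X_2}\Big\{\theta_2(x_2)-(\lambda^{k+\frac12})^\top A_2x_2+\tfrac12\|x_2-x_2^k\|_{G_2}^2\\
&\qquad\qquad\quad+\tfrac\beta2\|\alpha A_1x_1^{k+1}-(1-\alpha)(A_2x_2^k-b)+A_2x_2-b\|^2\Big\},\\
\lambda^{k+1}&=\lambda^{k+\frac12}-\beta\big[\alpha A_1x_1^{k+1}-(1-\alpha)(A_2x_2^k-b)+A_2x_2^{k+1}-b\big].
\end{aligned}
\right.\tag{2}
$$

Their main result [1, Theorem 3.2] is that $w^k=(x_1^k,x_2^k,\lambda^k)$ converges to a point of $\mathcal W^*$ under the following conditions.

- **(A1)** $A_1$ and $A_2$ have full column rank, and $\mathcal W^*\ne\emptyset$ (see Remark 2.1).
- **(A2)** $\beta>0$, $\alpha\in(0,2)$ and $r\in(0,2-\alpha)$.
- **(A3)** $G_1$ and $G_2$ are symmetric positive semidefinite, and at least one is positive definite.

The proof in [1] rewrites (2) as a prediction followed by a correction, and verifies identities and positivity properties for four block matrices. It then takes limits in three separate cases: both $G_i$ definite, $G_2=0$, and $G_1=0$. The second case uses a further inequality comparing consecutive $x_2$-subproblems. A nonzero singular $G_i$ is allowed by the statement but belongs to none of these cases.

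Eliminating $\lambda^{k+\frac12}$ turns (2) into the generalized ADMM with proximal terms and relaxation factor $r+\alpha$, so the literature on that method is also relevant. Fang et al. [4] analyze its linearized versions by a similar block-matrix technique. H. Sun [5] proves weak convergence in Hilbert spaces, with semidefinite proximal terms and variable relaxation. His argument rests on estimates of a partial primal-dual gap, with under- and over-relaxation treated separately. Adona et al. [6] obtain complexity bounds from a hybrid proximal extragradient framework, using the same metric as [1] and a comparison of consecutive subproblems.

Another approach reorders the steps of ADMM and views the result as a proximal point method [7, 8]. Relaxing that method also relaxes the centers of the proximal terms. In general this gives an iteration different from (2), as explained by Xiao et al. [9, Sect. 3].

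We prove the theorem of Sun and Liu directly from (2), using two devices. First, we pair $x_1^{k+1}$ with $x_2^k$ rather than with $x_2^{k+1}$, which removes the cross term from the metric of [1]. Second, we keep the squared residual of this pair inside the distance to a solution, which makes that distance nondegenerate throughout (A1)–(A3). What remains is one monotonicity inequality and the expansion of two squares. No convergence theorem for another algorithm is invoked.

Several ingredients are known. The variable $\lambda+\beta A_2x_2$ used below is the Douglas–Rachford variable of Gabay [10] and of Eckstein and Bertsekas [3]. Delaying one block corresponds to the cyclic reordering in [7, 9], which [9] attributes to Chen's thesis. The closest computation we know is [9, Lemma 5.1], where a staggered residual and a counterpart of (6) enter a longer analysis of the variant with relaxed centers. The final cluster-point step is the standard one for Fejér monotone sequences. Our contribution is to combine the two devices into inequality (9) for the scheme (2), and the short proof that results.

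Section 2 fixes notation and recalls three elementary facts. Section 3 contains the convergence proof, and Sect. 4 concludes.

## 2 Preliminaries

Let $f_i$ equal $\theta_i$ on $\mathcal X_i$ and $+\infty$ elsewhere. For $x=(x_1,x_2)$, put

$$
f(x)=f_1(x_1)+f_2(x_2),\qquad Ax=A_1x_1+A_2x_2,\qquad G=\operatorname{diag}(G_1,G_2),\qquad \rho=r+\alpha .
$$

Then $f$ is closed, proper and convex, and $\partial f(x)=\partial f_1(x_1)\times\partial f_2(x_2)$. Condition (A2) gives $0<\rho<2$.

As in [1], $\mathcal W^*$ consists of the points $w^*=(x^*,\lambda^*)$ of $\mathcal W=\mathcal X_1\times\mathcal X_2\times\mathbb R^l$ such that

$$
f(x)-f(x^*)-(x-x^*)^\top A^\top\lambda^*+(\lambda-\lambda^*)^\top(Ax^*-b)\ge0\qquad\forall\,(x,\lambda)\in\mathcal W.\tag{3}
$$

Taking $\lambda=\lambda^*$ and $x=x^*$ in turn, we see that

$$
w^*\in\mathcal W^*\iff A^\top\lambda^*\in\partial f(x^*)\ \text{ and }\ Ax^*=b.\tag{4}
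$$

We use three standard facts about a closed proper convex function $g$.

- *Optimality.* If $u$ minimizes $g+q$ and $q$ is differentiable, then $-\nabla q(u)\in\partial g(u)$.
- *Monotonicity.* If $p\in\partial g(u)$ and $p'\in\partial g(u')$, then $(u-u')^\top(p-p')\ge0$.
- *Closedness.* If $p^j\in\partial g(u^j)$ and $(u^j,p^j)\to(u,p)$, then $p\in\partial g(u)$.

The first is the usual first-order condition. The second is the sum of two subgradient inequalities, and the third follows from the subgradient inequality by lower semicontinuity.

**Lemma 2.1** *Under (A1)–(A3), the matrix $P=G+(2-\rho)\beta A^\top A$ is positive definite.*

*Proof* Both summands are positive semidefinite, so $x^\top Px=0$ forces $\|x_1\|_{G_1}=\|x_2\|_{G_2}=0$ and $A_1x_1+A_2x_2=0$. One block of $x$ vanishes by (A3), and then the other vanishes by the rank condition. □

*Remark 2.1* In [1], $\mathcal W^*\neq\emptyset$ is stated as a consequence of the solvability of (1). That implication needs a constraint qualification. For example, minimize $s$ over $x_1=(s,t)\in\{t\ge s^2\}$ and $x_2\in\mathbb R$, subject to $s-x_2=0$ and $t=0$. The origin is the only feasible point. A multiplier would have to satisfy $\lambda_1=0$ and $s\ge\lambda_2s^2$ for all $s$, which is impossible. We therefore list $\mathcal W^*\ne\emptyset$ explicitly. It is used in [1] too, and it is necessary for the conclusion of the theorem.

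## 3 Algorithm and global convergence

**Algorithm 1** (GPRSM [1]) Choose $\alpha,r,\beta,G_1,G_2$ as in (A2) and (A3), and any starting point $w^0\in\mathbb R^{n_1}\times\mathbb R^{n_2}\times\mathbb R^l$. For $k=0,1,\dots$, obtain $w^{k+1}$ from $w^k$ by (2).

Since $G_i+\beta A_i^\top A_i\succ0$, each subproblem is strongly convex and has exactly one solution. For $k\ge0$, define

$$
y^{k+1}=(x_1^{k+1},x_2^k),\qquad e^{k+1}=Ay^{k+1}-b,\qquad z^k=\lambda^k+\beta A_2x_2^k.\tag{5}
$$

We first write the iteration in these variables.

**Lemma 3.1** *For every $k\ge1$, the iterates of (2) satisfy*

$$
z^{k+1}=z^k-\rho\beta e^{k+1},\tag{6}
$$

$$
\begin{pmatrix}A_1^\top(\lambda^k-\beta e^{k+1})\\ A_2^\top\lambda^k\end{pmatrix}-G(y^{k+1}-y^k)\in\partial f(y^{k+1}).\tag{7}
$$

*Proof* The bracket in the last line of (2) equals $\alpha e^{k+1}+A_2(x_2^{k+1}-x_2^k)$, so adding the two multiplier updates gives (6).

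The first row of (7) is the optimality condition of the $x_1$-subproblem. By the last line of (2), the optimality condition of the $x_2$-subproblem is

$$
A_2^\top\lambda^{k+1}-G_2(x_2^{k+1}-x_2^k)\in\partial f_2(x_2^{k+1}).
$$

Replacing $k$ by $k-1$ gives the second row. □

The next result is the only estimate needed.

**Theorem 3.1** *Assume (A1)–(A3). Fix $w^*\in\mathcal W^*$, and set $z^*=\lambda^*+\beta A_2x_2^*$ and*

$$
V_k=\|y^k-x^*\|_P^2+\frac1{\rho\beta}\|z^k-z^*\|^2.\tag{8}
$$

*Then, for every $k\ge1$,*

$$
V_{k+1}\le V_k-\|y^{k+1}-y^k\|_G^2-(2-\rho)\beta\|e^k\|^2.\tag{9}
$$

*Proof* Write $e=e^{k+1}$. Since $Ax^*=b$, we have $e=A_1(x_1^{k+1}-x_1^*)+A_2(x_2^k-x_2^*)$. Monotonicity of $\partial f$, applied to (7) and (4), therefore gives

$$
\begin{aligned}
(y^{k+1}-x^*)^\top G(y^{k+1}-y^k)&\le e^\top\big[\lambda^k-\lambda^*-\beta A_1(x_1^{k+1}-x_1^*)\big]\\
&=e^\top(z^k-z^*)-\beta\|e\|^2 .
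\end{aligned}\tag{10}
$$

Twice the left side equals

$$
\|y^{k+1}-x^*\|_G^2-\|y^k-x^*\|_G^2+\|y^{k+1}-y^k\|_G^2 .
$$

By (6), twice the right side equals

$$
\frac1{\rho\beta}\big(\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2\big)-(2-\rho)\beta\|e^{k+1}\|^2 .
$$

Since $\|y^j-x^*\|_P^2=\|y^j-x^*\|_G^2+(2-\rho)\beta\|e^j\|^2$ for $j=k,k+1$, rearranging gives (9). □

We can now prove the theorem of Sun and Liu.

**Theorem 3.2** *Under (A1)–(A3), for every starting point, the sequence $\{w^k\}$ of Algorithm 1 converges to a point of $\mathcal W^*$.*

*Proof* Fix any $w^*\in\mathcal W^*$. By (9) and Lemma 2.1, $\{y^k\}$ and $\{z^k\}$ are bounded, and hence so is $\lambda^k=z^k-\beta A_2x_2^k$. Summing (9) over $k$ shows that

$$
e^k\to0\qquad\text{and}\qquad G(y^{k+1}-y^k)\to0 .
$$

Choose a subsequence along which $(y^{k+1},\lambda^k)$ converges, say to $w^\infty=(x^\infty,\lambda^\infty)$. Then $Ax^\infty=b$, and closedness applied to (7) gives $A^\top\lambda^\infty\in\partial f(x^\infty)$. Thus $w^\infty\in\mathcal W^*$.

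Now take $w^*=w^\infty$ in Theorem 3.1. Along the subsequence, $y^{k+1}\to x^*$ and

$$
z^{k+1}=\lambda^k+\beta A_2x_2^k-\rho\beta e^{k+1}\to z^*,
$$

so $V_{k+1}\to0$ along it. Being nonincreasing, the whole sequence $\{V_k\}$ tends to $0$. By Lemma 2.1, $y^k\to x^*$ and $z^k\to z^*$, and (5) yields $w^k\to w^*$. □

The two remarks below are not needed for Theorem 3.2.

*Remark 3.1* In our notation, the quadratic form used in [1, 6] is

$$
\|w\|_H^2=\|x\|_G^2+\frac1{\rho\beta}\|\lambda+\beta A_2x_2\|^2-2\lambda^\top A_2x_2 .
$$

Its last term comes from testing the $x_2$-condition at index $k+1$. Doing so adds the increment of $(\lambda^k-\lambda^*)^\top A_2(x_2^k-x_2^*)$ to the right side of (10), whereas at index $k$ no such term arises. Moreover, $H$ is singular whenever $G_1$ is. The residual term in $P$ removes this degeneracy.

*Remark 3.2* One more estimate covers the weaker matrix conditions considered in [5], here in finite dimensions and with constant relaxation. Keep (A2) and $\mathcal W^*\ne\emptyset$, but assume only $G_i\succeq0$ and $G_i+A_i^\top A_i\succ0$ for $i=1,2$. The iteration is still well defined, and the proofs of (6), (7) and (9) are unchanged.

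Put $d^k=x_2^k-x_2^*$. For $k\ge 1$, monotonicity of $\partial f_2$ and the second row of (7) give

$$
\beta\|A_2d^k\|^2+\|d^k\|_{G_2}^2\le(A_2d^k)^\top(z^k-z^*)+(d^k)^\top G_2d^{k-1}.
$$

By the Cauchy–Schwarz inequality, the left side is then at most $\beta^{-1}\|z^k-z^*\|^2+\|d^{k-1}\|_{G_2}^2\le2V_k$. Hence

$$
\|y^{k+1}-x^*\|_P^2+\beta\|A_2(x_2^k-x_2^*)\|^2\le3V_k .
$$

The quadratic form $\|x\|_P^2+\beta\|A_2x_2\|^2$ is positive definite, because it vanishes only when $G_ix_i=0$ and $A_ix_i=0$ for both $i$. So $\{y^k\}$ is bounded, and $V_k\to0$ implies $y^k\to x^*$. These were the only uses of Lemma 2.1, and the conclusion of Theorem 3.2 still holds.

## 4 Conclusions

Under (A1)–(A3), the GPRSM is Fejér monotone in a fixed Euclidean norm once it is written in the variables $(x_1^k,\ x_2^{k-1},\ \lambda^k+\beta A_2x_2^k)$. This follows from one monotonicity inequality, and it gives convergence of the whole primal-dual sequence. The same argument covers every pair of relaxation factors and every pair of proximal matrices allowed in [1, Theorem 3.2], including pairs in which one matrix is singular and nonzero.

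## References

1. Sun, M., Liu, J.: Generalized Peaceman–Rachford splitting method for separable convex programming with applications to image processing. J. Appl. Math. Comput. **51**, 605–622 (2016)
2. He, B.S., Liu, H., Wang, Z.R., Yuan, X.M.: A strictly contractive Peaceman–Rachford splitting method for convex programming. SIAM J. Optim. **24**(3), 1011–1040 (2014)
3. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
4. Fang, E.X., He, B.S., Liu, H., Yuan, X.M.: Generalized alternating direction method of multipliers: new theoretical insights and applications. Math. Program. Comput. **7**(2), 149–187 (2015)
5. Sun, H.: Analysis of fully preconditioned ADMM with relaxation in Hilbert spaces. arXiv:1611.04801 (2016)
6. Adona, V.A., Gonçalves, M.L.N., Melo, J.G.: Iteration-complexity analysis of a generalized alternating direction method of multipliers. arXiv:1705.06191 (2017)
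7. Cai, X.J., Gu, G.Y., He, B.S., Yuan, X.M.: A proximal point algorithm revisit on the alternating direction method of multipliers. Sci. China Math. **56**(10), 2179–2186 (2013)
8. Sun, D., Yuan, Y., Zhang, G., Zhao, X.: Accelerating preconditioned ADMM via degenerate proximal point mappings. arXiv:2403.18618 (2024)
9. Xiao, Y., Chen, L., Li, D.: A generalized alternating direction method of multipliers with semi-proximal terms for convex composite conic programming. arXiv:1507.05691 (2015)
10. Gabay, D.: Applications of the method of multipliers to variational inequalities. In: Fortin, M., Glowinski, R. (eds.) Augmented Lagrangian Methods, pp. 299–331. North-Holland, Amsterdam (1983)
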